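\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Nc}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\alb}{\boldsymbol\alpha}
\newcommand{\hb}{\mathbf h}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Risk Bounds for Ensembles with an Optimal Dependence on the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We first give a risk bound for weighted majority votes, valid for any symmetric class of voters, in which each voter is charged at its own level of resolution. At the coarsest level it yields the $L_p$ bound of Fortier-Dubois et al., up to an absolute constant. We then determine how the risk depends on the weights when the voters are classifiers of VC dimension $d$. For weights at most one in units of the margin, the answer is an effective number of voters $N$, given by the equation $N=\sum_i\log(1+\sqrt N|\alpha_i|)$. On $m$ examples, the risk exceeds the empirical surrogate risk by $O(\sqrt{dN/m})$. When $d$ is at least of order $\log N$, this is tight for each such weight vector that can reach the margin. A fast-rate form of the bound improves the sparsity bound of Koltchinskii and Panchenko and contains the recent margin bounds for VC classes.
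\end{abstract}

\section{Introduction}

A boosting algorithm such as AdaBoost~\cite{FS} returns $n$ voters from a class $\Hc$ together with a weight vector $\alb$. To decide how to regularize it, and when to stop it, we need to know what a given weight vector costs in generalization. The main theorem of Fortier-Dubois, Laviolette, Marchand, Robitaille, and Roy~\cite{Quad} bounds this cost, for an $\ell$-Lipschitz clipped loss and $m$ examples, by
\begin{equation}\label{eq:source}
4\ell\, n^{1-1/p}\|\alb\|_p\,\Rc_m(\Hc)
\end{equation}
plus confidence terms that grow with $n$ and $\|\alb\|_p$. Here $\Rc_m$ is the Rademacher complexity. Other guarantees look at other features of the weights. Margin bounds~\cite{SFBL,KP02,HL,LS,Hog} use only $\|\alb\|_1$, and VC bounds~\cite{BH,FS} use only $n$. Sparsity bounds~\cite{KPL,KP05} combine the two, but lose logarithmic factors in $m$. What, then, is the true cost of a given weight vector? And when does it really grow like $n^{1-1/p}$?

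We start with a bound that holds under the hypotheses of~\cite{Quad} and has~\eqref{eq:source} as its crudest instance, up to a constant. We then answer both questions for classifiers of VC dimension $d$, provided that $d$ is not too small. The cost is of order $\sqrt{dN/m}$, where $N$ is an explicit function of the weights, and the lower bound holds for one weight vector at a time. In particular, the factor $\ell n^{1-1/p}\|\alb\|_p$ of~\eqref{eq:source} should be replaced by
\[
\sqrt{n\log\Big(1+\min\big\{n,\ \ell^2\|\alb\|_p^2\,n^{1-2/p}\big\}\Big)}\, .
\]
The original factor is what remains of this expression after applying $\log(1+z)\le z$.

\section{A Refined Risk Bound for Arbitrary Voters}

The learner receives a sample $S$ of $m$ examples $(x_j,y_j)$, drawn independently from a distribution $D$ on $\mathcal X\times\{-1,+1\}$. The class $\Hc$ of real-valued voters is \emph{symmetric}, meaning that $\Hc=-\Hc$. An \emph{ensemble} is a function $f=\alb\cdot\hb=\sum_{i=1}^n\alpha_ih_i$, where $n$ is arbitrary and $\hb\in\Hc^n$. As in~\cite{Quad}, we consider losses $\Lc$ such that $\Lc(t)\ge I(t\le0)$ and $\min\{\Lc,1\}$ is $\ell$-Lipschitz. We call them \emph{$\ell$-admissible}, and write
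\[
R_D(f)=\Pr_{(x,y)\sim D}\big(yf(x)\le0\big)\, ,\qquad L_S(f)=\frac1m\sum_{j=1}^m\Lc(y_jf(x_j))\, .
\]
Let $r(t)=\min\{1,\max\{0,1-t\}\}$ be the ramp loss. Every $\ell$-admissible loss satisfies $\Lc(t)\ge r(\ell t)$. Since our upper bounds are uniform in $\alb$, it suffices to prove them for $\Lc=r$ and $\ell=1$, and then to apply them to $\ell\alb$. The letters $c,C$ denote positive absolute constants that may change from line to line. We make the usual measurability assumptions on suprema.

For $T\subset\R^m$, let $b(T)=\E\sup_{t\in T}\sum_j\sigma_jt_j$, where the $\sigma_j$ are independent uniform signs. We write $b_J(T)$ when the sum is restricted to $j\in J$; Jensen's inequality gives $b_J(T)\le b(T)$. We write $\mathrm g(T)$ when the signs are replaced by standard Gaussian variables. An $\varepsilon$-net of $T$ is a set that comes within Euclidean distance $\varepsilon\sqrt m$ of every point of $T$, and $\Nc(T,\varepsilon)$ is the least size of such a net. On a fixed sample, we identify a function $f$ with the vector $(y_jf(x_j))_j$. Thus $\Rc_m(\Hc)=\E_S\,b(\Hc)/m$. Scalar functions act on vectors coordinatewise. We will use the following known facts.

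\begin{enumerate}
\item[(F1)] For a class $\mathcal G$ of $[0,1]$-valued functions, with probability at least $1-\delta$, no member has a mean exceeding its empirical mean by more than $2\Rc_m(\mathcal G)+\sqrt{\log(1/\delta)/(2m)}$~\cite{MRT}.

\item[(F2)] If all vectors of $T$ have Euclidean norm at most $\rho$, then $\sup_{t\in T}\sum_j\sigma_jt_j$ exceeds $b(T)+z$ with probability at most $e^{-z^2/(8\rho^2)}$~\cite[Theorem~6.10]{BLM}. Hence, if $T=T_1\cup\dots\cup T_M$, then $b(T)\le\max_ib(T_i)+C\rho\sqrt{\log M}$.

\item[(F3)] A subset of $[-1,1]^m$ of pseudo-dimension at most $d$, where $d\ge1$, contains an $\varepsilon$-net of size at most $(C/\varepsilon)^{2d}$ for all $\varepsilon\in(0,1]$~\cite{Hau}. The image of a $q$-dimensional affine subspace under a monotone function has pseudo-dimension at most $q$~\cite[Chapter~11]{AB}.

\item[(F4)] Both $b(T)$ and $\mathrm g(T)$ are at most $C\sqrt m\int_0^\infty\sqrt{\log\Nc(T,\varepsilon)}\,d\varepsilon$ (Dudley), and $\log\Nc(T,\varepsilon)\le C\,\mathrm g(T)^2/(\varepsilon^2m)$ (Sudakov); see~\cite{Tal}. In particular, $b(T)\le C\sqrt{dm}$ if $T\subset[-1,1]^m$ has pseudo-dimension at most $d$.

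\item[(F5)] Call $\mathcal B=(B_k)_{k\ge0}$ a \emph{chain} if $B_k\subset\R^m$, $|B_0|=1$, and $|B_k|\le2^{2^k}$. Put $\Delta(T,\mathcal B)=\sup_{t\in T}\sum_k2^{k/2}\dist(t,B_k)$, with the Euclidean distance. Then $b(T)\le C\Delta(T,\mathcal B)$ for every chain~\cite{Tal}. Conversely, every bounded $U$ lies in a sum $U'+U''$ such that $\sup_{u\in U'}\|u\|_1\le Cb(U)$ and $\Delta(U'',\mathcal B)\le Cb(U)$ for some chain $\mathcal B$. This is the theorem of Bednorz and Lata\l a~\cite{BL}, combined with the majorizing measure theorem~\cite{Tal}.
\end{enumerate}

The proof of~\eqref{eq:source} removes the loss by contraction, which ignores the fact that the clipped loss is bounded. The next lemma pays the Lipschitz constant on one summand only, and exploits boundedness on the other. A related use of (F5) appears in the chain rule of Chu and Raginsky~\cite{CR}.

\begin{lemma}\label{lem:shift}
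Let $G,U\subset\R^m$, let $q\ge1$, and let $\varphi:\R\to[0,1]$ be $L$-Lipschitz. Suppose that $\Nc(\varphi(G+u),\varepsilon)\le(e/\varepsilon)^q$ for all $u\in\R^m$ and $\varepsilon\in(0,1]$. Then
\[
b(\varphi(G+U))\ \le\ C\big(L\,b(U)+\sqrt{qm}\big)\, .
\]
\end{lemma}
\begin{proof}
We may assume that $b(U)$ is finite. Take $U'$, $U''$, and $\mathcal B$ from (F5). Adding $u\in U'$ to the argument of $\varphi$ moves the output by at most $L\|u\|_1$ in $L_1$ norm. Therefore $b(\varphi(G+U))\le CLb(U)+b(\varphi(G+U''))$.

Let $\varepsilon_k=\min\{1,e2^{-2^k/q}\}$. For each $u\in B_k$, the set $\varphi(G+u)$ has an $\varepsilon_k$-net of size at most $2^{2^k}$; when $\varepsilon_k=1$, the origin suffices. Let $B'_{k+1}$ be the union of these nets and let $B'_0=\{0\}$. This defines a chain. For $v\in G$ and $u\in U''$, we have
\[
\dist\big(\varphi(v+u),B'_{k+1}\big)\ \le\ L\dist(u,B_k)+\varepsilon_k\sqrt m\, .
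\]
The distance to $B_0'$ is at most $\sqrt m$, and $\sum_k2^{k/2}\varepsilon_k\le C\sqrt q$. The first part of (F5) now gives the result.
\end{proof}

A \emph{resolution} of $\Hc$ is a sequence $(A_k,U_k,\rho_k)_{k\ge0}$, chosen independently of $S$. Here $A_k$ and $U_k$ are classes of functions, $U_k$ is symmetric, $\rho_k>0$, and
\[
\Hc\subset A_k+U_k\, ,\qquad |A_k|\le e^k\, ,\qquad \Rc_m(U_k)\le\rho_k\, .
\]
We always take $A_0=\{0\}$, $U_0=\Hc$, and $\rho_0=\Rc_m(\Hc)$, leaving aside the trivial cases where this number is $0$ or $\infty$. Thus $\rho_k$ bounds the complexity that is left once $k$ nats have been spent describing a voter. Every class has a resolution, since the choice made for $k=0$ can be repeated.

\begin{theorem}\label{thm:general}
Fix $D$, a symmetric class $\Hc$ of real-valued voters, a resolution of $\Hc$, and $\delta\in(0,1]$. With probability at least $1-\delta$, every ensemble $f=\alb\cdot\hb$ and every $\ell$-admissible loss satisfy
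\[
R_D(f)\ \le\ L_S(f)+C\inf_{k_1,\dots,k_n\ge0}\left\{\ell\sum_{i=1}^n|\alpha_i|\rho_{k_i}+\sqrt{\frac1m\sum_{i=1}^nk_i}\right\}+C\sqrt{\frac{\log(e/\delta)}m}\, ,
\]
where the infimum is over integers.
\end{theorem}
\begin{proof}
Let $\Lc=r$ and $\ell=1$. For an integer $q\ge1$, a \emph{type of order $q$} consists of two objects:
\begin{itemize}
\item a possibly empty list of pairs $(k_i,a_i)$ with $k_i\ge1$, $a_i\in A_{k_i}$, and $\sum_ik_i\le q$;
\item nonnegative integers $w_0,\dots,w_q$ whose sum is at most $2q+1$.
\end{itemize}
There are at most $(2e)^q2^{3q+2}\le e^{6q}$ such types. To each type, attach the linear span $V$ of its functions $a_i$ and the class
\[
U=\sum_{k=0}^q\frac{w_k}{\rho_k\sqrt{qm}}\conv(U_k)\, .
\]
Then $\dim V\le q$ and $\Rc_m(U)\le3\sqrt{q/m}$. By (F3), Lemma~\ref{lem:shift} applies on every sample with $G=V$, $\varphi=r$, and $Cq$ in place of $q$. Hence the ramp losses of $V+U$ have Rademacher complexity at most $C\sqrt{q/m}$. Apply (F1) to each type with failure probability $\delta e^{-7q}$. With probability at least $1-\delta$, for all types of all orders and all $f\in V+U$,
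\begin{equation}\label{eq:type}
R_D(f)\le L_S(f)+C\sqrt{q/m}+\sqrt{\log(1/\delta)/(2m)}\, .
\end{equation}

Now take an ensemble and integers $k_i$. Let $\Gamma$ be the expression in braces and put $q=\lfloor m\Gamma^2\rfloor+1$. Write $h_i=a_i+u_i$ with $a_i\in A_{k_i}$ and $u_i\in U_{k_i}$, and set
\[
w_k=\Big\lceil\sqrt{qm}\,\rho_k\sum_{i:k_i=k}|\alpha_i|\Big\rceil\, .
\]
We have $\sum_ik_i\le q$ and $\sum_kw_k\le\sqrt{qm}\,\Gamma+q+1\le2q+1$. So the $w_k$ and the pairs with $k_i\ge1$ form a type of order $q$. Since each $U_k$ is symmetric, $f\in V+U$, and~\eqref{eq:type} proves the theorem.
\end{proof}

Choosing $k_i=0$ for all $i$ gives the term $\ell\|\alb\|_1\Rc_m(\Hc)\le\ell n^{1-1/p}\|\alb\|_p\Rc_m(\Hc)$. This recovers the main theorem of~\cite{Quad}, up to a constant in the deviation terms, for all $p$ at once and without its logarithms of $n$ and $\|\alb\|_p$. Other choices can be polynomially better. Suppose, for instance, that $\rho_k=(1+k)^{-\theta}/\sqrt m$ with $\theta>0$, and that $\ell\|\alb\|_1=t\sqrt n$ with $t\ge1$. Taking $k_i=\lceil t^{2/(1+2\theta)}\rceil$ lowers the complexity term from $t\sqrt{n/m}$ to $Ct^{1/(1+2\theta)}\sqrt{n/m}$.

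Such a gain needs information beyond the single number $\Rc_m(\Hc)$. Indeed, $\conv(\Hc)$ has the same Rademacher complexity as $\Hc$, and its ensembles with weights $\alb$ fill the whole of $\|\alb\|_1\conv(\Hc)$. Splitting a class into a net and a residual is a known device, used for convex hulls in~\cite{BKP}. What matters here is that the fineness of the net can follow the weight of each voter. For VC classes, this leads to the optimal bound.

\section{The Effective Number of Voters}

From now on, the voters take values in $[-1,1]$ and $\Hc$ has pseudo-dimension at most $d$, where $d\ge1$. When the voters are \emph{classifiers}, i.e., $\pm1$-valued, this is the VC dimension. Put $a_i=\min\{|\alpha_i|,1\}$ if $\Hc$ consists of classifiers, and $a_i=|\alpha_i|$ otherwise. The \emph{effective number of voters} is
\begin{equation}\label{eq:N}
N(\alb)=\min\Big\{N\ge1\ :\ \sum_{i=1}^n\log\big(1+\sqrt N\,a_i\big)\le N\Big\}\, .
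\end{equation}
The ratio of the sum to $N$ is nonincreasing. So the inequality holds for all $N\ge N(\alb)$, and it is an equality at $N(\alb)$ whenever $N(\alb)>1$. To obtain fast rates, we also use a version of the effective dimension of~\cite{KP05} from which the factor $\log m$ has been removed. With the weights sorted by decreasing absolute value, let
\[
K(\alb)=\max\Big\{1,\ \min_{0\le k\le n}\big(k+T_k^2\big)\Big\}\, ,\qquad T_k=\sum_{i>k}|\alpha_i|\, .
\]
These two quantities satisfy
\begin{equation}\label{eq:NK}
N(\alb),\,K(\alb)\ \le\ \max\{1,\|\alb\|_1^2\}\, ,\qquad K(\alb)\le4N(\alb)\, .
\end{equation}
The first part follows from $\log(1+z)\le z$ and from the choice $k=0$. For the second, let $N=N(\alb)$ and let $k$ count the indices with $\sqrt Na_i\ge1$. Since $\log(1+z)\ge\min\{z,1\}\log2$, we get $k\le N/\log2$ and $T_k\le\sqrt N/\log2$, so that $k+T_k^2\le4N$.

Following~\cite{KPL}, we cut an ensemble into a head and a tail. Fix positive integers $N$ and $K\le4N$, and put $s=\sqrt N$ and $B=\sqrt K+1$. Let $G$ be the class of ensembles of $K$ voters with $\sum_i\log(1+sa_i)\le N$, with their values clipped to $[-B,B]$. Zero weights are allowed. Let
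\[
U=\sqrt K\conv(\Hc)\, ,\qquad \Phi(\tau)=d\big(N+K\log(e/\tau)\big)\quad\text{for }\tau\in(0,1]\, .
\]
Approximating every voter of the head finely enough for the triangle inequality would cost an extra logarithm. The next lemma avoids it by approximating the voters coarsely and covering the sum of the errors in a single step.

\begin{lemma}\label{lem:head}
On every sample, $\log\Nc(G,\varepsilon)\le C\Phi(\varepsilon)$ for all $\varepsilon\in(0,1]$.
\end{lemma}
\begin{proof}
First consider the unclipped heads with $a_i=|\alpha_i|$ for all $i$. The integers $\lambda_i=\lceil\log(1+s|\alpha_i|)\rceil$ sum to at most $N+K$, so they can be chosen in at most $2^{N+2K}$ ways. Fix them. Then $\alpha_ih_i$ belongs to $Q_i=(e^{\lambda_i}/s)\bar\Hc$, where $\bar\Hc=\{th:|t|\le1,\ h\in\Hc\}$. By (F3), $\Nc(\bar\Hc,\eta)\le(C/\eta)^{3d}$ for $\eta\in(0,1]$. Hence
\[
\log\Nc(Q_i,\eta\varepsilon/s)\le E_i+3d\log(1/\eta)\, ,\qquad\text{where } E_i=3d\big(\lambda_i+\log(C/\varepsilon)\big)\, .
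\]
Note that $E=\sum_iE_i\le C\Phi(\varepsilon)$. Cut $Q_i$ into at most $e^{E_i}$ cells of Euclidean radius $\varepsilon\sqrt m/s$. By Dudley's inequality, each cell has Gaussian width at most $C(\varepsilon/s)\sqrt{mE_i}$. Gaussian width is additive under sums of sets. So a sum of $K$ cells, one from each $Q_i$, has width at most
\[
C(\varepsilon/s)\sqrt{mKE}\ \le\ 2C\varepsilon\sqrt{mE}\, .
\]
By Sudakov's inequality, this sum has an $\varepsilon$-net of size $e^{CE}$. There are at most $e^E$ such sums, so these heads have an $\varepsilon$-net of size $e^{C\Phi(\varepsilon)}$. Clipping does not increase distances, which settles the case of real-valued voters.

For classifiers, a head may also contain voters with $|\alpha_i|>1$. Their number is at most $n_1=\lfloor\min\{K,N/\log(1+s)\}\rfloor$, and we may assume $n_1\ge1$. Replace the rest of the head by a point of an $(\varepsilon/3)$-net, as above. Replace each of these large-weight voters by a classifier from an $\eta$-net of $\Hc$, where $\eta=\varepsilon/(3B\sqrt{n_1})$. This changes at most $n_1\eta^2m/4$ coordinates of the clipped sum, each by at most $2B$, and so moves it by at most $\varepsilon\sqrt m/3$.

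Only the large weights remain free. They describe a clipped affine subspace of dimension at most $n_1$, which has an $(\varepsilon/3)$-net of size $(CB/\varepsilon)^{2n_1}$ by (F3). Since $B\sqrt{n_1}\le6s^2$, the logarithm of the number of additional choices is at most $Cdn_1\big(\log(1+s)+\log(e/\varepsilon)\big)\le C\Phi(\varepsilon)$.
\end{proof}

We next need a packing lemma for words in $\{0,1,*\}^m$. It will also serve for the lower bound. A family of words \emph{shatters} a set $I$ of coordinates if every pattern of $\{0,1\}^I$ occurs in it. Two words \emph{conflict} at a coordinate if one has $0$ there and the other has $1$. A star counts as a nonzero entry. The proof adapts the packing arguments of~\cite{Hau,DEG} to partial words.

\begin{lemma}\label{lem:pack}
Let $v\ge1$ and $0<k\le m$. Consider $M$ words that shatter no set of more than $v$ coordinates. Suppose that each has at most $2k$ nonzero entries and that any two conflict at more than $k/32$ coordinates. Then $\log M\le Cv\log(em/k)$.
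\end{lemma}
\begin{proof}
We use the one-inclusion rule~\cite{HLW} in its form for partial concepts~\cite{AHHM}. It predicts a bit at any coordinate from a multiset of labelled coordinates, with the following guarantee. For any word of the family and any list of its non-star coordinates, labelled by that word, at most $v$ entries of the list are mispredicted when left out one at a time.

Draw $t=\lceil256vm/k\rceil$ coordinates independently and uniformly. For a word $\xi$, train the rule on the drawn coordinates at which $\xi$ has no star. By exchangeability, the expected number of mispredicted non-star coordinates of $\xi$ is at most $mv/(t+1)\le k/256$. The expected number of draws at which $\xi$ is nonzero is at most $2tk/m\le514v$. By Markov's inequality, with probability at least $1/2$ these two numbers are at most $k/64$ and $2056v$. Fix a draw for which this holds for at least $M/2$ words.

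These words have distinct patterns on the draw. Otherwise two of them would receive the same predictions, and would conflict at no more than $k/32$ coordinates. For any $z\in(0,1]$, the number of patterns in $\{0,1,*\}^t$ with at most $2056v$ nonzero entries is at most $z^{-2056v}(1+2z)^t$. Taking $z=k/m$ gives $M/2\le(m/k)^{2056v}e^{514v}$.
\end{proof}

We can now bound the complexity of the ensembles that have a small loss. We work with $\psi=r^3$, which lies between the zero-one loss and the ramp loss.

\begin{lemma}\label{lem:local}
On every sample of size $m$ and for every $\tau\in(0,1]$,
\[
b\Big(\big\{\psi(f):\ f\in G+U,\ \textstyle\sum_j\psi(f_j)\le\tau m\big\}\Big)\ \le\ C\sqrt{m\tau\,\Phi(\tau)}\, .
\]
\end{lemma}
\begin{proof}
Let $\varphi:\R\to[0,1]$ be $L$-Lipschitz, with $L\ge1$. On any subsample $J$, Lemma~\ref{lem:head} gives
\[
\log\Nc(\varphi(G+u),\varepsilon)\le C\Phi(\varepsilon/L)\le CLdN\log(e/\varepsilon)\, ,
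\]
and (F4) gives $b_J(U)\le C\sqrt{dK|J|}$. By Lemma~\ref{lem:shift},
\begin{equation}\label{eq:hered}
b_J(\varphi(G+U))\le CL\sqrt{dN|J|}\, .
\end{equation}

\emph{Sparse vectors.} For $0<k\le m$ and $L\ge1$, let $W(k,L)$ be the supremum of $b_J(\varphi(F))$ over all sets $J$ of coordinates, all $F\subset G+U$, all $\theta\in\R$, and all $\varphi$ such that:
\begin{itemize}
\item $\varphi:\R\to[0,1]$ is $L$-Lipschitz and vanishes on $[\theta,\infty)$;
\item each $f\in F$ has at most $k$ coordinates $j\in J$ with $f_j<\theta+1/L$.
\end{itemize}
We claim that
\begin{equation}\label{eq:rec}
W(k,L)\le W(k/16,2L)+CL\sqrt{k\,\Phi(k/m)}\, .
\end{equation}
Fix $J,F,\theta,\varphi$, and a decomposition $f=v+u$ of each $f\in F$, with $v\in G$ and $u\in U$. Take an $\varepsilon$-net of $G$ from Lemma~\ref{lem:head}, with $\varepsilon=\sqrt{k/m}/(64L)$, and group the $f$'s by the net point $v^0$ nearest to $v$. Call a coordinate $j$ \emph{good} for $f$ if $|v_j-v_j^0|\le1/(8L)$. At most $k/64$ coordinates are not good. Define the word
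\[
\xi_f(j)=\begin{cases}
0&\text{if } j\notin J,\text{ or if $j$ is good and } f_j\ge\theta+1/L,\\
1&\text{if } j\in J\text{ is good and } f_j<\theta+1/(2L),\\
*&\text{otherwise.}
\end{cases}
\]
It has at most $2k$ nonzero entries. Suppose that the words of one group shatter $I$. Then $I\subset J$, and for every choice of signs there is $u\in U$ with
\[
\sigma_j\Big(u_j+v^0_j-\theta-\frac3{4L}\Big)\ge\frac1{8L}\qquad\text{for all } j\in I\, .
\]
Summing over $I$ and averaging over the signs gives $|I|/(8L)\le b_I(U)\le C\sqrt{dK|I|}$. Hence $|I|\le CL^2dK$.

Within each group, select words greedily, requiring the new word to have more than $k/32$ ones among the zeros of each earlier word. By Lemma~\ref{lem:pack}, this stops after at most $\exp(CL^2dK\log(em/k))$ steps. Let $J_1,J_2,\ldots\subset J$ be the sets of nonzero entries of the selected words. Since the selection has stopped, each $f$ of the group can be assigned an index $i$ such that $\xi_f$ has at most $k/32$ ones outside $J_i$. For this $i$, at most $k/32+k/64\le k/16$ coordinates $j\in J\setminus J_i$ satisfy $f_j<\theta+1/(2L)$.

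We have thus cut $F$ into at most $\exp(CL^2\Phi(k/m))$ parts. On each part, the coordinates in $J_i$ contribute at most $CL\sqrt{dNk}$ by~\eqref{eq:hered}, and those in $J\setminus J_i$ contribute at most $W(k/16,2L)$. The vectors $(\varphi(f_j))_{j\in J}$ have norm at most $\sqrt k$, so (F2) proves~\eqref{eq:rec}.

Now $W(k,L)=0$ for $k<1$, and $\Phi(16^{-i}\tau)\le(1+3i)\Phi(\tau)$. Iterating~\eqref{eq:rec} gives
\begin{equation}\label{eq:W}
W(k,L)\le CL\sqrt{k\,\Phi(k/m)}\sum_{i\ge0}2^{-i}\sqrt{1+3i}\le C'L\sqrt{k\,\Phi(k/m)}\, .
\end{equation}

\emph{Slicing the loss.} Write $\psi=\sum_{i\ge0}7\cdot8^{-i-1}\psi_i$, where
\[
\psi_i=\min\big\{1,\max\{0,(8^{i+1}\psi-1)/7\}\big\}\, .
\]
The function $\psi_i$ is $2^{i+2}$-Lipschitz and vanishes on $[\theta_i,\infty)$, where $\theta_i=1-2^{-i-1}$. If $f_j<\theta_i+2^{-i-2}$, then $\psi(f_j)>8^{-i-2}$. For the vectors in the statement, this happens at no more than $k_i=\min\{m,8^{i+2}\tau m\}$ coordinates. Since $\Phi(k_i/m)\le\Phi(\tau)$, Equation~\eqref{eq:W} bounds the quantity in the lemma by
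\[
\sum_{i\ge0}8^{-i}\,W(k_i,2^{i+2})\ \le\ C\sqrt{m\tau\,\Phi(\tau)}\,\sum_{i\ge0}8^{-i}2^i8^{i/2}\, ,
\]
and the last series is $\sum_i2^{-i/2}<\infty$.
\end{proof}

These three lemmas lead to our main upper bound.

\begin{theorem}\label{thm:main}
Let $\Hc$ be a symmetric class of $[-1,1]$-valued voters of pseudo-dimension at most $d$. Fix $D$ and $\delta\in(0,1]$. With probability at least $1-\delta$, the following holds for every ensemble $f=\alb\cdot\hb$ and every $\ell$-admissible loss. Writing $R=R_D(f)$, $\hat L=L_S(f)$, $N=N(\ell\alb)$, and $K=K(\ell\alb)$, we have
\begin{equation}\label{eq:main}
R\ \le\ \hat L+C\sqrt{R\ \frac{dN+dK\log(e/R)+\log(1/\delta)}m}\, .
\end{equation}
In particular,
\begin{equation}\label{eq:add}
R\ \le\ \hat L+C\sqrt{\frac{dN+\log(1/\delta)}m}\, ,
\end{equation}
and, whenever $\hat L\le1$ and $dK\le m$,
\begin{equation}\label{eq:fast}
R\ \le\ \hat L+C\sqrt{\hat L\ \frac{dN+dK\log(e/\hat L)+\log(1/\delta)}m}+C\,\frac{dN+dK\log\frac{em}{dK}+\log(1/\delta)}m\, .
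\end{equation}
\end{theorem}
As usual, $t\log(e/t)$ is read as $0$ at $t=0$.
\begin{proof}
Let $\Lc=r$ and $\ell=1$. First fix integers $N$ and $K\le4N$, and let $\mathcal G$ be the class of functions $(x,y)\mapsto\psi(yf(x))$ with $f\in G+U$. Put
\[
\omega(\tau)=\sqrt{\tau\big(\Phi(\tau)+\log(1/\delta)\big)/m}\, ,\qquad\omega(0)=0\, .
\]
On $(0,1]$, the function $\omega$ increases, $\omega(\tau)/\sqrt\tau$ decreases, and $\omega(\tau)\ge\sqrt{\tau/m}$.

Let $S=(z_j)$ and let $S'=(z'_j)$ be an independent copy. Write $Pg$, $P_Sg$, and $P_{S'}g$ for the true and empirical means, and $\bar Pg=(P_Sg+P_{S'}g)/2$. Condition on the unordered pairs $\{z_j,z'_j\}$, so that the order within each pair is a uniform sign. Let $\tau=2^{-i}$. The vectors $(g(z'_j)-g(z_j))_j$ with $\bar Pg\le\tau$ have norm at most $\sqrt{2m\tau}$. By Lemma~\ref{lem:local} on the double sample, their set has $b$ at most $C\sqrt{m\tau\Phi(\tau)}$. Apply (F2) with failure probability $\delta2^{-i-2}$ for each $i\ge0$, noting that $i+2\le C\Phi(2^{-i})$. With probability at least $1-\delta/2$,
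\begin{equation}\label{eq:ghost}
P_{S'}g-P_Sg\le C_0\,\omega(\bar Pg)\qquad\text{for all }g\in\mathcal G\, .
\end{equation}

Let $C_1=\sqrt2(C_0+1)$, and suppose that $S$ admits some $g$ with $Pg-P_Sg>C_1\omega(Pg)$. By Chebyshev's inequality, with probability at least $1/2$ over $S'$ we have $|P_{S'}g-Pg|\le\sqrt2\,\omega(Pg)\le Pg$. In that case $\bar Pg\le2Pg$, and
\[
P_{S'}g-P_Sg>\sqrt2C_0\,\omega(Pg)\ge C_0\,\omega(\bar Pg)\, ,
\]
so~\eqref{eq:ghost} fails. Hence, with probability at least $1-\delta$,
\begin{equation}\label{eq:rel}
Pg\le P_Sg+C_1\omega(Pg)\qquad\text{for all }g\in\mathcal G\, .
\end{equation}
Replacing $\delta$ by $\delta2^{-N-K}$ makes this simultaneous over all pairs $(N,K)$. It only changes the constant, because $N+K\le\Phi$.

Given an ensemble $f$, use the pair $(\lceil N(\alb)\rceil,\lceil K(\alb)\rceil)$, which is allowed by~\eqref{eq:NK}. Cut $f$ at the index $k$ that defines $K(\alb)$. The tail lies in $U$ and the clipped head lies in $G$. The tail is bounded by $B-1$, so clipping the head does not change the ramp loss. Therefore $g(x,y)=\psi(yf(x))$ belongs to $\mathcal G$, with $R\le Pg$ and $P_Sg\le\hat L$. If $R>0$, dividing~\eqref{eq:rel} by $Pg$ gives
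\[
1\le\frac{\hat L}{Pg}+C\frac{\omega(Pg)}{Pg}\le\frac{\hat L}R+C\frac{\omega(R)}R\, ,
\]
which is~\eqref{eq:main}. Equation~\eqref{eq:add} follows from $\omega(R)\le\omega(1)$ and~\eqref{eq:NK}.

For~\eqref{eq:fast}, if $R\le2\hat L$, then $\omega(R)\le\sqrt2\,\omega(\hat L)$. Otherwise~\eqref{eq:main} gives $mR\le C\big(dN+dK\log(e/R)+\log(1/\delta)\big)$, and either $R\le dK/m$ or $\log(e/R)\le\log(em/(dK))$.
\end{proof}

To compare Theorem~\ref{thm:main} with earlier work, take $\|\alb\|_1=1$ and $\Lc(t)=r(t/\gamma)$ with $\gamma\in(0,1]$. Then $\ell=1/\gamma$, and $\hat L$ is at most the fraction of examples with margin below $\gamma$. The closest result is the sparsity bound of Koltchinskii and Panchenko~\cite[Theorem~2]{KP05}. With $T_k$ computed for $\alb/\gamma$, its complexity term is
\[
d\,\min_k\big(k+T_k^2\log m\big)\,\log(m/\gamma)\, ,\qquad\text{while ours is}\qquad dN+dK\log(e/R)\, .
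\]
When $N>1$, Equations~\eqref{eq:N} and~\eqref{eq:NK} give $N\le k\log(1+\gamma^{-2})+\sqrt NT_k$ for every $k$, so $N\le CK\log(e/\gamma)$. For $R\ge1/m$, our term is thus at most $CdK\log(em/\gamma)$, which removes the inner logarithm. In~\eqref{eq:add}, no logarithm of $m$ is left. Those authors also prove bounds that use variances or clusters of voters, and a bound with a better exponent of $1/\gamma$ for small fixed $d$. These are not comparable with ours.

The sharpest known margin bounds in terms of $d$ or $|\Hc|$ ignore the shape of $\alb$. If we discard it too, using $N,K\le\gamma^{-2}$, then~\eqref{eq:fast} takes the form of the bound of Larsen and Schalburg~\cite{LS} for finite classes, with $d$ in place of $\log|\Hc|$. This special case already implies the bound of H\o gsgaard and Larsen~\cite{HL} and the zero-margin-error bound of H\o gsgaard~\cite{Hog}. The gain from keeping $N$ and $K$ can be polynomial in $1/\gamma$, as we now show.

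\subsection{Consequences for the usual regularizers}

Let the voters be classifiers, let $p\in[1,\infty]$, and put $a=\min\{1,\ell\|\alb\|_pn^{-1/p}\}$. The truncated weights of $\ell\alb$ have average at most $a$. If $N=N(\ell\alb)>1$, concavity gives $N\le n\log(1+\sqrt Na)$, and hence $\sqrt N\le na$. Substituting this back, we find
\begin{equation}\label{eq:Lp}
N(\ell\alb)\ \le\ \max\big\{1,\ n\log(1+na^2)\big\}\, .
\end{equation}
Equal weights $a/\ell$ attain this within a factor of $4$. Indeed, with $\theta=N/n$ and $z=na^2$, they satisfy $\theta\ge\log(1+\sqrt{\theta z})$. If $\theta\ge1$, this gives $\theta\ge\frac12\log(1+z)$. If $\theta<1$, it gives $\sqrt{\theta z}\le e^\theta-1\le2\theta$, so $\theta\ge z/4\ge\frac14\log(1+z)$. Below we omit the maximum with $1$.

\paragraph{The $L_1$ norm:} The factor $\ell\|\alb\|_1$ of~\eqref{eq:source} becomes $\sqrt{n\log(1+\ell^2\|\alb\|_1^2/n)}$. The two have the same order only when $n$ is at least of order $\ell^2\|\alb\|_1^2$.

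\paragraph{The $L_2$ norm:} The factor $\sqrt n\,\ell\|\alb\|_2$ becomes $\sqrt{n\log(1+\ell^2\|\alb\|_2^2)}$, so the norm enters only through a logarithm. For equal weights with $\ell^2\|\alb\|_2^2=\log n$, both the margin bounds and the VC bound of~\cite{BH,FS} give a squared factor of order $n\log n$. Ours is of order $n\log\log n$.

\paragraph{The $L_\infty$ norm:} The factor $n\ell\|\alb\|_\infty$ becomes at most $\sqrt{n\log(1+n\ell^2\|\alb\|_\infty^2)}$. For QuadBoost-$L_\infty$~\cite{Quad}, where $\ell=2$ and the weights are capped at $\alpha_{\max}$, the cost thus grows linearly only during the first $O(\alpha_{\max}^{-2})$ rounds.

\paragraph{Decaying weights:} Here the voters may be real-valued. For $0<p<1$, the inequality $\log(1+z)\le z^p/p$ gives $\sqrt N\le(\ell^p\|\alb\|_p^p/p)^{1/(2-p)}$, whatever $n$ is. If $|\alpha_i|\le i^{-\beta}$ with $\beta>1$ and $\ell=1/\gamma$, comparing the sum in~\eqref{eq:N} with an integral gives $N\le C_\beta\gamma^{-2/(2\beta-1)}$, in place of $\gamma^{-2}$. In this example, the bound of~\cite{KP05} carries an extra factor $\log^2(m/\gamma)$. Equation~\eqref{eq:fast} has one logarithm and~\eqref{eq:add} has none.

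\section{A Matching Lower Bound}

We now show that $N(\alb)$ is the right quantity for each weight vector. Two extreme cases of the next lemma are known. When only $\|\alb\|_1$ is prescribed, dense random voters allow order $d\|\alb\|_1^2$ points to be shattered~\cite{GKLMN,CLZ}. When only $n$ is prescribed, $n$-fold unions can shatter order $dn\log n$ points~\cite{EA}. Our construction combines these ideas by giving each weight a pool of random voters whose sparsity is tuned to that weight.

\begin{lemma}\label{lem:shatter}
Let $\|\alb\|_\infty\le1\le\|\alb\|_1$, let $N=N(\alb)$, and let $d\ge C\log(2N)$ be an integer. There exist a symmetric class $\Hc$ of classifiers of VC dimension at most $d$, and a set $I$ of at least $cdN$ points, with the following property. For every $y\in\{\pm1\}^I$, some $\hb\in\Hc^n$ satisfies $y_j\,\alb\cdot\hb(j)\ge1$ for all $j\in I$.
\end{lemma}
\begin{proof}
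By symmetry, assume $\alpha_i\ge0$. We use large absolute constants $A$, $N_0$, and $C_2$, chosen in this order; the constant $C$ of the statement is chosen last. If $N\le N_0$, let $\Hc$ contain all classifiers on $d$ points and take every $h_i$ equal to $y$. So let $N>N_0$ and $s=\sqrt N$. Then $\sum_i\log(1+s\alpha_i)=N$.

\emph{Merging the small weights.} Gather the weights below $1/s$ into groups of total weight in $[1/s,2/s)$, leaving a remainder of total weight below $1/s$. All weights of a group will receive the same voter. The remainder will receive arbitrary voters, which changes a margin by at most $1$. We are left with weights $\beta_1,\dots,\beta_q\in[1/s,1]$. Put
\[
z_i=s\beta_i\in[1,s]\, ,\qquad\lambda_i=\lceil\log(1+z_i)\rceil\, ,\qquad\Lambda=\sum_i\lambda_i\, .
\]
A group contributes at most $2$ to the sum defining $N$, and the remainder at most $1$. Thus $N\le2\Lambda+1$. Also, $\lambda_i\le2\log(1+z_i)$ and $\log(1+z)$ is subadditive. Therefore
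\[
N/3\le\Lambda\le2N\qquad\text{and}\qquad q\le2N\, .
\]

\emph{The class.} Let $d_0=\lfloor d/C_2\rfloor\ge1$, and take a domain of $P=d_0\lceil\Lambda/A\rceil$ points. For large $N_0$, we have $P\le2d_0\Lambda/A$. Define
\[
t_i=\Big\lceil\frac1{12A\beta_i^2}\Big\rceil\, ,\qquad k_i=d_0\lambda_it_i\, ,\qquad p_i=\frac{k_i}P\, .
\]
Using $\lambda_i\le2z_i$, $e^{\lambda_i}\le2ez_i$, and $s\ge12A$, we get
\begin{equation}\label{eq:density}
p_i\le\frac{3A\lambda_it_i}{s^2}\le\frac1{2z_i}+\frac{6A}s\le\min\{1,\ 40Ae^{-\lambda_i}\}\, .
\end{equation}
Choose signs $\epsilon_i$ greedily so that $|\sum_i\epsilon_i\beta_i(1-p_i)|\le1$. Pool $i$ consists of $11^{d_0\lambda_i}+1$ \emph{candidates}. Each is drawn uniformly from the vectors of $\{-1,0,1\}^P$ with exactly $k_i$ nonzero entries, and all draws are independent. A candidate of pool $i$ becomes a classifier when its zeros are replaced by $\epsilon_i$. Let $\Hc$ consist of these classifiers and their negations.

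\emph{Its VC dimension.} Let $\nu=\lfloor d/2\rfloor\ge3d_0$ and fix $2\nu$ points. Call a candidate \emph{heavy} if it is nonzero on at least $\nu$ of them. Only a heavy candidate can produce a pattern with $\nu$ signs of each kind, and it produces at most two. So shattering the points requires at least $\frac12\binom{2\nu}\nu\ge2^{\nu-1}$ heavy candidates.

A candidate of pool $i$ is heavy with probability at most $\min\{1,(4p_i)^\nu\}\le(4p_i)^{3d_0}$, and the pool has size at most $e^{3d_0\lambda_i}$. By~\eqref{eq:density}, the expected number of heavy candidates is at most $2N(160A)^{3d_0}$. This is at most $e^{-2}2^{\nu-1}$ when $C_2$ and $C$ are large. By Chernoff's bound, the points are shattered with probability at most $\exp(-2^{\nu-1})$. Since $P\le4dN\le e^d$, there are at most $e^{d^2}$ choices of the points. As $d$ is large, $\Hc$ has VC dimension at most $d$ with probability at least $1/2$.

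\emph{Fitting most labels.} Fix $y\in\{\pm1\}^P$. By the Paley--Zygmund inequality, a sum of $t$ independent uniform signs is at least $\sqrt t/2$ with probability at least $3/32>1/11$. For a candidate $\zeta$ of pool $i$, the product $y\cdot\zeta$ is a sum of $d_0\lambda_i$ blocks of $t_i$ such signs. Hence
\[
\Pr\big(y\cdot\zeta\ge d_0\lambda_i\sqrt{t_i}/2\big)\ge11^{-d_0\lambda_i}\, .
\]
Let $\zeta_i$ be the first of the initial $11^{d_0\lambda_i}$ candidates to reach this threshold. One does with probability at least $1/2$. If none does, let $\zeta_i$ be the last candidate, whose product with $y$ has conditional mean zero. Thus $\E\,y\cdot\zeta_i\ge d_0\lambda_i\sqrt{t_i}/4$. The selection depends only on the products with $y$, so the variables $y_j\zeta_i(j)$ have the same law for all $j$. It follows that
\[
\E\,y_j\zeta_i(j)\ge\frac{d_0\lambda_i\sqrt{t_i}}{4P}\, ,\qquad\Pr(\zeta_i(j)\ne0)=p_i\, .
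\]
Let $h_i$ be the classifier obtained from $\zeta_i$, and let $X_j=y_j\sum_i\beta_ih_i(j)$. By the choice of the signs $\epsilon_i$, we have $\E X_j\ge\mu-1$, where
\[
\mu=\sum_i\frac{\beta_id_0\lambda_i\sqrt{t_i}}{4P}\ \ge\ \frac{d_0\Lambda}{4P\sqrt{12A}}\ \ge\ \frac{\sqrt A}{28}\, .
\]
The $h_i$ are independent and $\beta_i\sqrt{t_i}\le2$, so $\operatorname{Var}X_j\le4\sum_i\beta_i^2p_i\le32\mu$. For large $A$, Chebyshev's inequality gives $\Pr(X_j<2)\le32\mu/(\mu-3)^2\le1/200$.

Say that $y$ is \emph{fitted} if some ensemble with weights $\alb$ has margin at least $1$ on all but $P/20$ points. By Markov's inequality, each $y$ is fitted with probability at least $9/10$. By Markov's inequality again, with probability at least $4/5$, at least half of all labellings are fitted. Fix a class $\Hc$ that has this property and has VC dimension at most $d$.

\emph{From fitting to shattering.} By Hoeffding's inequality, a Hamming ball of radius $P/4$ contains at most $2^Pe^{-P/8}$ labellings. So there are at least $e^{P/8}/2$ fitted labellings at pairwise distances above $P/4$. Turn each of their ensembles $f$ into a word, with $1$ where $f\ge1$, $0$ where $f\le-1$, and $*$ elsewhere. Any two of these words conflict at more than $P/4-P/10>P/32$ coordinates. Let $I$ be a largest set that they shatter. Lemma~\ref{lem:pack}, with $k=m=P$, gives $P/8-\log2\le C\max\{1,|I|\}$. Since $P\ge d_0N/(3A)$ and $N_0$ is large, we conclude that $|I|\ge cdN$.
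\end{proof}

\begin{theorem}\label{thm:lower}
Let $\ell\|\alb\|_\infty\le1\le\ell\|\alb\|_1$, let $N=N(\ell\alb)$, let $d\ge C\log(2N)$ be an integer, and let $\Lc(t)=r(\ell t)$. There is a symmetric class $\Hc$ of classifiers of VC dimension at most $d$ with the following property. For all $m$ and $\tau$ with $dN/m\le\tau\le1/2$, there is a distribution $D$ such that, with probability at least $1/30$, some ensemble $f=\alb\cdot\hb$ with exactly these weights satisfies
\[
R_D(f)=\tau\qquad\text{and}\qquad R_D(f)\ \ge\ L_S(f)+c\sqrt{\frac{\tau\,dN}m}\, .
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:shatter} to $\ell\alb$. Keep $M+1$ points of $I$, where $\max\{48^2,cdN\}\le M\le dN$; this is possible because $d$ is large. Give each of the first $M$ points mass $2\tau/M$ and a uniformly random label. Give the last point mass $1-2\tau$ and label $+1$.

For $j\le M$, let $Z_j$ be the sum of the labels observed at point $j$. Let $Z=\sum_j|Z_j|$, and let $m'$ count the examples that fall on these $M$ points. Choose $f$ with $\ell|f|\ge1$ on all $M+1$ points, agreeing with a majority label at each of the first $M$ and positive at the last. Then $R_D(f)=\tau$ and $L_S(f)=(m'-Z)/(2m)$.

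Put $v=2\tau m/M\ge2$. We have $\E Z_j^2=v$ and $\E Z_j^4\le v+3v^2\le4v^2$, so H\"older's inequality gives $\E|Z_j|\ge\sqrt v/2$. Since $\E Z^2\le M^2v$, the Paley--Zygmund inequality shows that $Z\ge\sqrt{2\tau mM}/4$ with probability at least $1/16$. By Chebyshev's inequality,
\[
m'\le2\tau m+6\sqrt{2\tau m}\le2\tau m+\sqrt{2\tau mM}/8
\]
except with probability at most $1/36$. Both events occur with probability at least $1/16-1/36>1/30$, and then $L_S(f)\le\tau-\frac1{16}\sqrt{2\tau M/m}$.
\end{proof}

Taking $\tau=1/2$ shows that the term $\sqrt{dN/m}$ in~\eqref{eq:add} is optimal, up to an absolute constant, for each of these weight vectors. Applying this to equal weights shows that the $L_p$ factor given by~\eqref{eq:Lp} is optimal under the same conditions.

Each hypothesis of Theorem~\ref{thm:lower} has a reason. If $\ell\|\alb\|_1<1$, no example can reach the margin $1/\ell$. If some weights exceed $1/\ell$, truncating them leaves $N$ unchanged, so~\eqref{eq:add} remains optimal among bounds that are nondecreasing in each $|\alpha_i|$. Some such proviso is needed, because a vote in which one weight exceeds the sum of the others is a single classifier. Finally, a lower restriction on $d$ cannot be avoided. For fixed $d$, convex hulls shatter only $o(\gamma^{-2})$ points with margin $\gamma$~\cite{AGHM}, and the known lower bound in terms of $\|\alb\|_1$ makes the same logarithmic assumption~\cite{CLZ}.

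At small risk, Theorem~\ref{thm:lower} matches the term $dN$ of~\eqref{eq:main}, and so it matches the whole complexity term whenever $K\log(e/R)=O(N)$. The factor $\log(e/R)$ cannot be dropped in general~\cite{GKL}. We do not claim that it is needed for every weight vector.

\section{Conclusion}

We have refined the $L_p$ risk bound for ensembles by letting the precision with which a voter is described depend on its weight. For classifiers of VC dimension $d\ge C\log(2N)$, this identifies the worst-case cost of a weight vector as $\sqrt{dN/m}$, where $N$ is the effective number of voters. Weights below $1/\sqrt N$, in units of the margin, contribute to $N$ linearly, while larger weights contribute only logarithmically. The growth $n^{1-1/p}$ is therefore accurate only while the typical weight stays below $1/\sqrt n$. The exact cost for smaller $d$, and the exact coefficient of $\log(1/R)$ for a given weight vector, remain open.

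\end{document}
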